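\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{cite,enumitem}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On a Maximum Principle for Projected Trajectories and the Structure of Anti-Windup Loops that Optimize Without Timescale Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a convex input set, the anti-windup gradient flow converges to critical points without being tuned to the cost or to the set. This paper asks which other feedback loops converge for all non-convex costs with locally Lipschitz gradient and all compact convex input sets. We consider stable plants with at least four inputs and injective steady-state gain, and controllers that are stable when their inputs are frozen. For linear loops we give an explicit necessary and sufficient condition, whose core is that the plant and the controller determine the two Wiener--Hopf factors of a L\'evy exponent. Consequently, a strictly proper linear plant admits such a linear controller if and only if it is a constant matrix times a scalar system with a concave step response. Smooth nonlinear controllers with full-rank steady-state gain do not enlarge this class. We also find the sharp bound on the anti-windup time constant below which variable-metric anti-windup gradient flows converge on all compact convex sets.
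\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{plant} behind a saturated actuator receives the pointwise projection of the control signal onto the set of feasible inputs. Hauswirth, D\"orfler and Teel~\cite{HDT} derived constraints on the velocity of such a projected trajectory, and used them to prove that a gradient flow with anti-windup converges to critical points. If the input set is convex, their theorem requires no tuning: one controller works for all costs and all sets.

Such a guarantee is unusual in feedback optimization, where optimization algorithms are run in closed loop with a physical plant~\cite{survey}. Once the plant has dynamics, the standard results ask for a controller that is slower than the plant, by a factor that grows with the curvature of the cost~\cite{timescale}. Guarantees for arbitrary gains are known under joint conditions on cost and plant, such as sufficiently strong convexity~\cite{BD1} or monotonicity~\cite{BD2}. The design of controllers that need no timescale separation under weaker assumptions is posed as a problem in~\cite{BD1}. Even for a static plant, \cite{HDT} left open whether its convergence result extends to non-Euclidean metrics.

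We therefore ask which plants and controllers converge without tuning.

\subsection{Simplified Problem Formulation}\label{sec:simple}

Let $\calC\subset\R^n$ be compact and convex, let $P_\calC$ be the Euclidean projection onto it, and let $\Phi:\R^m\to\R$ have a locally Lipschitz gradient. Consider the loop
\begin{equation}\label{eq:lin}
\begin{aligned}
y&=G(s)u, & z&=F(s)u-H(s)g,\\
u&=P_\calC(z), & g&=\nabla\Phi(y).
\end{aligned}
\end{equation}
The plant $G$ and the controller $(F,H)$ are stable and proper, and $G_0:=G(0)$ is injective. To exclude algebraic loops, $F$ and at least one of $G,H$ are strictly proper. The goal is to
\begin{equation}\label{eq:prob}
\text{minimize}\quad\Phi(G_0u)\quad\text{subject to}\quad u\in\calC .
\end{equation}
The anti-windup gradient flow of~\cite{HDT},
\begin{equation}\label{eq:aw}
\dot z=-\nabla\Phi(u)-\tfrac1K(z-u),\qquad u=P_\calC(z),
\end{equation}
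is the case $G=I$, $F=I/(1+Ks)$, $H=KF$.

We call the loop \emph{universal} if, for all $\Phi$ and $\calC$, every solution is bounded and approaches the set of equilibria, and $u$ is a critical point of~\eqref{eq:prob} at every equilibrium. Since $\Phi$ can be rescaled, a universal loop tolerates any positive gain on the gradient. This is the sense in which it needs no timescale separation.

\subsection{Contributions}

\begin{enumerate}[leftmargin=*]
\item For $n\ge4$, the loop~\eqref{eq:lin} is universal if and only if $F(0)=I$, $G=p(s)G_0$ and $H=k(s)G_0^T$ with scalar $p,k$ and $k(0)>0$, the function
\[
\ell(s)=s\,p(s)/k(-s)
\]
has the L\'evy--Khintchine form, and $\overline{\ell(i\omega)}(I-F(i\omega))$ has a positive definite Hermitian part for all $\omega>0$. We also treat actuators that saturate separately, including box constraints. There the characterization is exact up to a semidefinite boundary case, which disappears if $F$ is decentralized.

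\item A strictly proper linear plant as above with $n\ge4$ admits a universal linear controller if and only if $G=p(s)G_0$ and $p$ has a concave step response. The same condition is necessary for the linearization of a smooth nonlinear loop, provided that the linearized controller is stable and $H(0)$ has full rank.

\item Let the right-hand side of~\eqref{eq:aw} be preconditioned by a continuous metric of condition number at most $\kappa>1$, and let $\nabla\Phi$ be $\Lambda$-Lipschitz. On compact convex sets, projected trajectories converge to the critical set if
\[
K\Lambda<2\sqrt\kappa/(\kappa-1).
\]
This bound is sharp already in $\R^4$. A version for compact prox-regular sets holds as well. This answers the variable-metric question of~\cite{HDT} for compact sets and Lipschitz gradients.
\end{enumerate}

\subsection{Solution Approach \& Related Work}

For convex $\calC$, the function $t'\mapsto\ip{z(t)-u(t)}{u(t')}$ is maximal at $t'=t$. The translation-invariant operators that have a fixed sign at maxima are the generators of L\'evy processes~\cite{Courrege}. The orthogonality and monotonicity properties in~\cite{HDT} correspond to the drift and the diffusion part of such a generator. Adding a jump part gives our sufficient condition. This half of the argument belongs to multiplier theory. The jump part is a Zames--Falb multiplier~\cite{ZF,SK} and the drift is a Popov term. Multipliers have been applied to anti-windup in~\cite{KM} and to feedback optimization in~\cite{NM}.

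The main work lies in the converse. Multiplier tests are in general only known to be sufficient. Maximality of the multiplier class is studied in~\cite{KS}, and necessity for larger classes of uncertain operators in~\cite{KhongSu}. Closest to our result is~\cite{Kharitenko}, where the discrete-time Zames--Falb test is shown to be exact once a scalar system is replaced by arbitrarily many copies of itself. We work in a fixed dimension with arbitrary transfer matrices, and no multiplier has to be searched for. We use two facts: a non-convex cost can realize any gradient that does zero net work along a simple closed curve, and the normal vector $z-u$ can be rescaled without moving $u$.

The step from $\ell$ to concave step responses has a probabilistic counterpart in Vigon's theory of Wiener--Hopf factors~\cite{Vigon}, \cite[Ch.~6]{Kyprianou}. We give a direct proof for rational functions. For variable metrics we use a merit function of the type introduced in~\cite{OM}. Practical stability of variable-metric anti-windup schemes was established in~\cite{HDT2}.

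Our necessary conditions concern the signal $y$ at which the gradient is evaluated. They do not rule out designs that replace this signal by a model-based estimate, as in~\cite{YS}.

\subsection{Organization}

Section~\ref{sec:prelim} collects preliminaries and Section~\ref{sec:max} develops the maximum principle. The results are stated in Section~\ref{sec:main} and proved in Sections~\ref{sec:suff}--\ref{sec:metric}. Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\ip\cdot\cdot$ and $\|\cdot\|$ for the Euclidean inner product and norm, $A^*$ for the conjugate transpose, and $\He A:=(A+A^*)/2$. Transfer functions are real rational. They act on periodic signals by multiplying Fourier coefficients, and $\oint$ denotes the mean over a period. A stable proper scalar $p$ is written as
\[
p(s)=p(\infty)+\int_0^\infty e^{-st}\tilde p(t)\,dt ,
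\]
with $\tilde p(0):=\tilde p(0^+)$ and $\tilde p(t):=0$ for $t<0$. Its step response is concave on $(0,\infty)$ if and only if $\tilde p$ is non-increasing there. A stable strictly proper system is a bounded operator from $C^0$ to $C^1$, with a bound independent of the period.

\subsection{Prox-Regular Sets}

Let $N_u\calC$ denote the normal cone of a closed Clarke regular set~\cite[Ch.~6]{RW}. If $u$ is a point of $\calC$ nearest to $z$, then $z-u\in N_u\calC$. For $\alpha\ge0$, the set is \emph{$\alpha$-prox-regular} if
\begin{equation}\label{eq:prox}
\ip{\eta}{u'-u}\le\alpha\|\eta\|\|u'-u\|^2
\end{equation}
for all $u,u'\in\calC$ and $\eta\in N_u\calC$. Closed convex sets satisfy this with $\alpha=0$. Let $d_\calC$ be the distance to $\calC$. Adding two instances of~\eqref{eq:prox} shows that, for $\theta\in[0,1)$, $P_\calC$ is single-valued and $\frac1{1-\theta}$-Lipschitz on $\{z\mid 2\alpha d_\calC(z)\le\theta\}$.

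\subsection{Costs with Prescribed Gradients}

We need the $C^{1,1}$ version of Whitney's extension theorem.

\begin{proposition}[\cite{Glaeser,LeGruyer}]\label{prop:whitney}
Let $\mathcal Y\subset\R^m$, $\phi:\mathcal Y\to\R$, $\gamma:\mathcal Y\to\R^m$ and $c>0$ satisfy, for all $y,y'\in\mathcal Y$,
\begin{align*}
\|\gamma(y)-\gamma(y')\|&\le c\|y-y'\|,\\
|\phi(y)-\phi(y')-\ip{\gamma(y')}{y-y'}|&\le c\|y-y'\|^2 .
\end{align*}
Then some $\Phi:\R^m\to\R$ with Lipschitz gradient satisfies $\Phi=\phi$ and $\nabla\Phi=\gamma$ on $\mathcal Y$.
\end{proposition}

\begin{lemma}\label{lem:cost}
Let $y,g:\R\to\R^m$ be $T$-periodic and Lipschitz with $\oint\ip{\dot g}{y}=0$. Assume that, for some $c>0$,
\begin{equation}\label{eq:bilip}
\|y(t)-y(t')\|\ge c|t-t'|\quad\text{if }|t-t'|\le T/2 .
\end{equation}
Then $g=\nabla\Phi\circ y$ for some $\Phi$ with Lipschitz gradient.
\end{lemma}

\begin{proof}
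The function $\phi(t):=\int_0^t\ip{g}{\dot y}$ is $T$-periodic, and
\[
\phi(t)-\phi(t')-\ip{g(t')}{y(t)-y(t')}=\int_{t'}^t\ip{g-g(t')}{\dot y}
\]
is $O(|t-t'|^2)$. By~\eqref{eq:bilip}, Proposition~\ref{prop:whitney} applies on $y(\R)$.
\end{proof}

\section{A Maximum Principle for Projected Trajectories}\label{sec:max}

Parts (ii) and (iii) of the next lemma are contained in~\cite[Sec.~III]{HDT}.

\begin{lemma}\label{lem:traj}
Let $\calC$ be $\alpha$-prox-regular and let $z$ be a Lipschitz curve with $2\alpha d_\calC(z(t))\le\theta<1$. Then $u:=P_\calC\circ z$ and $\eta:=z-u$ are Lipschitz, and
\begin{enumerate}[label=(\roman*)]
\item $\ip{\eta(t)}{u(t)-u(t')}\ge-\frac\theta2\|u(t)-u(t')\|^2$ for all $t,t'$,
\item $\ip{\eta}{\dot u}=0$ almost everywhere,
\item $\ip{\dot\eta}{\dot u}\ge-\theta\|\dot u\|^2$ almost everywhere.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is~\eqref{eq:prox}. For (ii), divide (i) by $|t-t'|$ and let $t'\to t$ from either side. For (iii), add to (i) the inequality with $t$ and $t'$ exchanged, and divide by $|t-t'|^2$.
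\end{proof}

\subsection{L\'evy Symbols}

By partial fractions, a scalar rational function without poles on $i\R$ can be written there as
\begin{equation}\label{eq:decomp}
\ell(s)=Q(s)-\int_\R e^{-s\tau}\mu(\tau)\,d\tau ,
\end{equation}
where $Q$ is a polynomial and $\mu$ is bounded, continuous for $\tau\ne0$, and exponentially decaying. We call $\ell$ a \emph{L\'evy symbol} if it has no poles on $i\R$ and~\eqref{eq:decomp} takes the form
\begin{equation}\label{eq:levy}
\ell(s)=-as^2+bs+\int_\R(1-e^{-s\tau})\mu(\tau)\,d\tau
\end{equation}
with $a\ge0$, $b\in\R$ and $\mu\ge0$. Taking real parts shows that
\begin{equation}\label{eq:pos}
\re\ell(i\omega)>0\ \text{ for all }\omega\neq0,\quad\text{unless }\ell(s)=bs .
\end{equation}

For $u,\eta$ in $L^2(\R)$ with derivatives in $L^2(\R)$, define
\[
\calE_\ell(u,\eta):=\frac1{2\pi}\int_\R\big(\ell(i\omega)\hat u(\omega)\big)^*\hat\eta(\omega)\,d\omega .
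\]
With $\Delta_\tau u(t):=u(t)-u(t-\tau)$, Plancherel's theorem gives
\begin{align}
\calE_\ell(u,\eta)&=\int\big(a\ip{\dot u}{\dot\eta}+b\ip{\dot u}{\eta}\big)\,dt\notag\\
&\qquad+\iint\mu(\tau)\ip{\Delta_\tau u}{\eta}\,d\tau\,dt,\label{eq:form}\\
\calE_\ell(u,u)&=\int a\|\dot u\|^2dt+\tfrac12\iint\mu(\tau)\|\Delta_\tau u\|^2d\tau\,dt.\label{eq:energy}
\end{align}
Along a projected trajectory, Lemma~\ref{lem:traj} bounds the integrands in~\eqref{eq:form} from below by $-\theta$ times those in~\eqref{eq:energy}.

\subsection{Factors of L\'evy Symbols}

\begin{lemma}\label{lem:concave}
Let $p$ and $k$ be stable, proper and positive on $[0,\infty)$, and let at least one of them be strictly proper. If $\ell(s)=sp(s)/k(-s)$ is a L\'evy symbol, then $\tilde p$ is non-increasing on $(0,\infty)$.
\end{lemma}

\begin{proof}
The inverse Fourier transform of $k(-s)$ is supported in $t\le0$. Hence $sp(s)=\ell(s)k(-s)$ yields, for $t>0$,
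\[
\tilde p'(t)=-k(\infty)\mu(t)-\int_0^\infty\mu(t+\tau)\tilde k(\tau)\,d\tau .
\]
As $k(\infty)\ge0$, it suffices to show that $\tilde k\ge0$ if $\mu\not\equiv0$. In the same way, $\ell(-s)k(s)=-sp(-s)$ yields, for $t>0$,
\begin{multline}\label{eq:harm}
\int_\R\big(\tilde k(t)-\tilde k(t+\tau)\big)\mu(\tau)\,d\tau\\
=a\tilde k''(t)+b\tilde k'(t)+k(\infty)\mu(-t).
\end{multline}
Suppose that $\tilde k$ has a negative minimum, attained at $t_0\ge0$. Since $\tilde k$ is analytic on $(0,\infty)$, decays, and vanishes for $t<0$, it exceeds its minimum almost everywhere. The left side of~\eqref{eq:harm} therefore has a negative limit as $t\to t_0^+$.

If $t_0>0$, the right side is non-negative at $t_0$. If $t_0=0$, then $k(\infty)>0$, since otherwise $\tilde k(0)=\lim_{s\to+\infty}sk(s)\ge0$. In that case $p$ is strictly proper, $\ell$ is bounded at infinity, and $a=b=0$. The right side is again non-negative, which is a contradiction.
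\end{proof}

\section{Problem Formulation \& Main Results}\label{sec:main}

Fix a splitting $\R^n=\R^{n_1}\times\dots\times\R^{n_J}$ into blocks, one per actuator, and write $\diag(c_j)$ for the block diagonal matrix with blocks $c_jI_{n_j}$. A pair $(\Phi,\calC)$ is \emph{admissible} if $\Phi:\R^m\to\R$ has a locally Lipschitz gradient and $\calC=\calC_1\times\dots\times\calC_J$ with non-empty compact convex $\calC_j\subset\R^{n_j}$. Section~\ref{sec:simple} is the case $J=1$, and $J=n$ describes boxes.

We generalize~\eqref{eq:lin} to
\begin{equation}\label{eq:loop}
\begin{aligned}
\dot x&=f(x,u), & y&=h(x,u),\\
\dot\xi&=f_c(\xi,x,u,g), & z&=h_c(\xi,x,g),\\
u&=P_\calC(z), & g&=\nabla\Phi(y).
\end{aligned}
\end{equation}
The controller may use the whole plant state $x$. Either state may have dimension zero.

\begin{assumption}\label{ass}
The maps $f,h,f_c,h_c$ are continuously differentiable, vanish at the origin, and do not depend on $(\Phi,\calC)$. Moreover:
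\begin{enumerate}[label=(\alph*)]
\item $\partial_xf(0)$ and $\partial_\xi f_c(0)$ are Hurwitz;
\item $h$ does not depend on $u$, or $h_c$ does not depend on $g$;
\item $f(x,u)=0$ defines a unique, continuously differentiable steady state $\bar x(u)$, and the Jacobian $G_0$ of $\bar h(u):=h(\bar x(u),u)$ at $0$ has rank $n$.
\end{enumerate}
\end{assumption}

The condition on $f_c$ is the anti-windup property: the controller is stable while the actuator is stuck. It excludes, for instance, gains that are adapted without leakage. By (b), the loop is an ODE with a locally Lipschitz right-hand side.

A point $u\in\calC$ is \emph{critical} if $-\nabla(\Phi\circ\bar h)(u)\in N_u\calC$. The loop is \emph{universal} if, for every admissible pair, all maximal solutions are complete, are bounded and approach the set of equilibria, and $u$ is critical at every equilibrium. It is \emph{linear} if $f,h,f_c,h_c$ are linear.

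Linearizing the first two lines of~\eqref{eq:loop} at the origin gives transfer matrices $G,F,H$ as in~\eqref{eq:lin}. We put $M:=I-F$ and consider three conditions.
\begin{enumerate}[label=(C\arabic*),leftmargin=*]
\item $M(0)=0$, $G=G_0\diag(p_j)$ and $H=\diag(k_j)G_0^T$, with scalar transfer functions $p_j,k_j$ and $k_j(0)>0$.
\item Each $\ell_j(s):=sp_j(s)/k_j(-s)$ is a L\'evy symbol.
\item With $L:=\diag(\ell_j)$, the matrix
\[
S(\omega):=\He\big(L(i\omega)^*M(i\omega)\big)
\]
is positive definite for all $\omega>0$.
\end{enumerate}

\begin{theorem}\label{thm:suff}
Under Assumption~\ref{ass}, a linear loop that satisfies (C1)--(C3) is universal.
\end{theorem}

\begin{theorem}\label{thm:nec}
Let Assumption~\ref{ass} hold, let $n\ge4$, and let the loop be universal. If it is not linear, assume that $\rank H(0)=n$.
\begin{enumerate}[label=(\roman*)]
\item Conditions (C1) and (C2) hold.
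\item If the loop is linear, then $S(\omega)\succeq0$ for all $\omega>0$. If in addition $F$ is block diagonal, which is automatic for $J=1$, then (C3) holds.
\end{enumerate}
\end{theorem}

Eliminating the controller leaves a condition on the plant.

\begin{theorem}\label{thm:plant}
Under the hypotheses of Theorem~\ref{thm:nec}, $G=G_0\diag(p_j)$ and every $p_j$ has a step response that is concave on $(0,\infty)$.

Conversely, for any $n$, let a stable, strictly proper linear plant with $\rank G_0=n$ have this form. Then, for every $K>0$, the controller
\begin{equation}\label{eq:design}
H=KG_0^T,\qquad F=\diag\big(1-sp_j(s)/\tilde p_j(0)\big)
\end{equation}
makes the loop universal.
\end{theorem}

Thus, first-order lags with a different time constant in each actuator are harmless. For such lags, \eqref{eq:design} is a version of the continuous gradient projection method~\cite{Bolte}. In contrast, if $n\ge4$, no controller covered by Theorem~\ref{thm:nec} is universal for an actuator with response $1/(1+s)^2$. The same is true if two channels that saturate jointly have different time constants.

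\begin{remark}
Apply the controller of~\cite{HDT} to a dynamic linear plant, that is, let $\dot z=-\varepsilon G_0^Tg-\frac1K(z-u)$ with $\varepsilon>0$. If $G=G_0\diag(p_j)$, then $\varepsilon\ell_j=s(\frac1K-s)p_j$ and $\varepsilon S(\omega)=\omega^2\diag(\re p_j(i\omega))$. The data of $\varepsilon\ell_j$ in~\eqref{eq:levy} are $a=p_j(\infty)$ and $\mu=\tilde p_j''-\tilde p_j'/K$ on $(0,\infty)$, with $\mu=0$ on $(-\infty,0)$. For $n\ge4$, this loop is therefore universal if and only if $G=G_0\diag(p_j)$ with
\[
\re p_j(i\omega)>0,\qquad K\tilde p_j''(t)\ge\tilde p_j'(t)
\]
for all $j$ and all $\omega,t>0$. This holds for every $K$ if each $p_j$ is a convex combination of $1$ and first-order lags.
\end{remark}

\begin{remark}\label{rem:static}
Let $G=I$, $J=1$ and $n\ge4$. A controller with inertia, in which $k$ has relative degree two, makes $\ell$ cubic. It is not universal, whatever the compensator $F$. Multiplying the right-hand side of~\eqref{eq:aw} by a constant $\Gamma\succ0$ gives $H=(sI+\Gamma/K)^{-1}\Gamma$, which violates (C1) unless $\Gamma$ is a multiple of $I$. A constant metric can instead be placed in $F$. For $D\succeq0$ and $\varepsilon,\tau,K>0$, the controller
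\[
\varepsilon\dot z=-g-\tfrac1K(z-u)-D\dot w,\qquad\tau\dot w=u-w
\]
has $\ell=s/K-\varepsilon s^2$ and $S(\omega)=\omega^2(\varepsilon I+D/(1+\tau^2\omega^2))$, so it is universal.
\end{remark}

By Remark~\ref{rem:static}, the variable-metric flow of~\cite{HDT2},
\begin{equation}\label{eq:metric}
\dot z=-\Gamma(u)\big(\nabla\Phi(u)+\tfrac1K(z-u)\big),\quad u=P_\calC(z),
\end{equation}
has to be tuned to the cost. Our last result says by how much.

\begin{theorem}\label{thm:metric}
Let $\calC\subset\R^n$ be compact and $\alpha$-prox-regular. On $\calC$, let the gradient of a continuously differentiable $\Phi$ be $\Lambda$-Lipschitz and bounded by $B$, and let $\Gamma$ be continuous, symmetric and positive definite with condition number at most $\kappa$, where $\kappa>1$.
\begin{enumerate}[label=(\roman*)]
\item If $\delta\ge K\sqrt\kappa B$ and
\begin{equation}\label{eq:threshold}
K\Lambda\,\frac{\kappa-1}{2\sqrt\kappa}+2\alpha\delta<1,
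\end{equation}
then every maximal solution of~\eqref{eq:metric} with $d_\calC(z(0))\le\delta$ is complete and $u$ approaches the set of critical points of $\Phi$ on $\calC$. For convex $\calC$, this holds for all $z(0)$ whenever $K\Lambda<2\sqrt\kappa/(\kappa-1)$.
\item For all $K,\Lambda>0$ with $K\Lambda>2\sqrt\kappa/(\kappa-1)$ there are such data in $\R^4$, with $\calC$ convex, $\Phi$ quadratic and $\Gamma$ constant, for which~\eqref{eq:metric} has a periodic solution along which $u$ is never critical.
\end{enumerate}
\end{theorem}

As $\kappa\to1$, the requirement on $K$ in (i) becomes $2\alpha KB<1$, which is the bound found in~\cite{HDT}.

\section{Proof of Theorem~\ref{thm:suff}}\label{sec:suff}

From now on we write $\eta:=z-u$. In a linear loop, compactness of $\calC$ and Assumption~\ref{ass}(a) bound $u,x,y,g,\xi,z$, in this order. For admissible pairs, maximal solutions are therefore complete and bounded. At an equilibrium, (C1) gives
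\[
-k_j(0)(G_0^Tg)_j=\eta_j\in N_{u_j}\calC_j ,
\]
so $u$ is critical. Theorem~\ref{thm:suff} now follows from the case $\alpha=\theta=0$ of the next result, which also covers non-convex sets.

\begin{proposition}
Let a linear loop satisfy Assumption~\ref{ass}, (C1) and (C2). Let $\nabla\Phi$ be locally Lipschitz and each $\calC_j$ compact and $\alpha$-prox-regular. Let $\theta\in[0,1)$ be such that
\[
S_\theta(\omega):=\He\big(L(i\omega)^*(M(i\omega)-\theta I)\big)\succ0\quad\forall\omega>0 .
\]
Then every complete solution with $2\alpha\|\eta_j(t)\|\le\theta$ for all $j$ and $t$ approaches the set of equilibria.
\end{proposition}

\begin{proof}
The states and their derivatives are bounded, so all signals are Lipschitz in $t$. For $T>1$ let $\chi_T$ be the piecewise linear cutoff that is $1$ on $[1,T]$ and $0$ outside $[0,T+1]$. Put $u_T:=\chi_Tu$, $g_T:=\chi_Tg$ and, with zero initial states,
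\begin{equation}\label{eq:trunc}
y_T:=Gu_T,\qquad\eta_T:=-Mu_T-Hg_T .
\end{equation}
On $[1,T]$, the differences $y_T-y$ and $\eta_T-\eta$ are free responses of a Hurwitz system, starting from a state that does not depend on $T$. After time $T+1$, $y_T$ and $\eta_T$ are free responses from uniformly bounded states. On $[0,1]\cup[T,T+1]$ they are uniformly bounded, and so are their derivatives. Hence
\[
\eta_T-1_{[1,T]}\eta,\quad\dot\eta_T-1_{[1,T]}\dot\eta,\quad\dot y_T-1_{[1,T]}\dot y
\]
have $L^1$ norm $O(1)$, meaning bounded independently of $T$.

Let $\calE$ be the sum over $j$ of the forms $\calE_{\ell_j}$, each applied to its block. Since $L(i\omega)^*H(i\omega)=(i\omega G(i\omega))^*$,
\begin{align*}
\calE(u_T,Hg_T)&=\int\ip{\dot y_T}{g_T}\,dt\\
&=\Phi(y(T))-\Phi(y(1))+O(1)=O(1).
\end{align*}
In the expression~\eqref{eq:form} for $\calE(u_T,\eta_T)$ we may replace $\eta_T,\dot\eta_T$ by $1_{[1,T]}\eta,1_{[1,T]}\dot\eta$ with an error $O(1)$. The pairs $(t,\tau)$ with $t\in[1,T]$ and $t-\tau\notin[1,T]$ contribute $O(1)$, because $\int|\tau|\mu(\tau)d\tau<\infty$. Lemma~\ref{lem:traj} applies to all other terms, and~\eqref{eq:energy} gives
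\[
\calE(u_T,\eta_T)\ge-\theta\calE(u_T,u_T)-O(1).
\]
Inserting~\eqref{eq:trunc}, we obtain $\int\hat u_T^*S_\theta\hat u_T\,d\omega\le O(1)$.

For $\omega\ne0$, the least eigenvalue of $S_\theta(\omega)$ is at least $1/\operatorname{tr}(S_\theta(\omega)^{-1})$, which is positive and rational in $\omega$. Hence $S_\theta(\omega)\succeq c|R(i\omega)|^2I$, where $R(s):=s^r/(1+s)^{2r}$, for some $c>0$ and some integer $r\ge1$. Let $u_\infty:=\lim_{T\to\infty}u_T$. By causality, $Ru_\infty=Ru_T$ on $[0,T]$, so $Ru_\infty\in L^2$. Being Lipschitz, $Ru_\infty$ tends to zero.

Take any sequence of times tending to infinity. Along a subsequence, the corresponding shifts of the solution converge locally uniformly to a bounded solution on $\R$. Its input $u^\star$ satisfies $Ru^\star=0$ by dominated convergence. The bounded function $(1+s)^{-2r}u^\star$ thus has a vanishing $r$-th derivative. It is constant, and so is $u^\star$. A Hurwitz system with constant input has only one solution that is bounded on $\R$. Hence $x^\star$, and then $g^\star$ and $\xi^\star$, are constant. Every limit point of the solution is therefore an equilibrium.
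\end{proof}

\section{Proof of Theorems~\ref{thm:nec} and~\ref{thm:plant}}\label{sec:nec}

We assume the hypotheses of Theorem~\ref{thm:nec}. We only use that equilibria are critical and that there is no non-constant periodic solution. We first show that the work done by the gradient cannot change sign along certain families of periodic signals. Three such families then determine the structure of the loop.

\subsection{Steady State}

\begin{lemma}
We have $M(0)=0$ and $H(0)=\diag(K_j)G_0^T$ for some $K_j>0$.
\end{lemma}

\begin{proof}
For small constant $w=(u,g)$, the implicit function theorem gives a steady state of the first two lines of~\eqref{eq:loop} with $\eta=-M(0)u-H(0)g+o(\|w\|)$. Let $\Phi$ be linear with gradient $g$. Let $\calC_j$ be a ball with outer normal $\eta_j$ at the boundary point $u_j$, or a ball centered at $u_j$ if $\eta_j=0$. We then have an equilibrium of~\eqref{eq:loop}. By criticality, $-(\nabla\bar h(u)^Tg)_j$ is a non-negative multiple of $\eta_j$.

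Put $Xw:=(G_0^Tg)_j$ and $Yw:=(M(0)u+H(0)g)_j$. The map $X$ is onto $\R^{n_j}$. So is $Y$, either by the rank assumption or because $Xw\in\R_{\ge0}Yw$ for all $w$ in the linear case. Scaling $w$ to zero shows that $Xw\in\R_{\ge0}Yw$ whenever $Yw\ne0$. If $Yw=0\ne Xw$, this would fail at $w+\epsilon w'$ for $Yw'=-Xw$ and small $\epsilon>0$. Thus $X=\Theta Y$ for a non-zero matrix $\Theta$. Every non-zero vector is an eigenvector of $\Theta$ with a non-negative eigenvalue, so $\Theta=I/K_j$ with $K_j>0$.
\end{proof}

It follows that $H^+:=G_0(HG_0)^{-1}$ is a rational right inverse of $H$ without a pole at $0$. Define
\[
L(s):=s\,H^+(-s)^TG(s).
\]
Then $L(0)=0$ and $L'(0)=\diag(1/K_j)$. Under (C1), this is the matrix $L$ of (C3). Call $\omega>0$ \emph{regular} if $G(i\omega)$ is injective and $H^+$ has no pole in $i\omega\Z$. All but countably many $\omega$ are regular.

\subsection{Periodic Test Signals}

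Fix a regular $\omega$ and a unit vector $e\in\R^n$ that lies in one block. All signals are now periodic with period $T=2\pi/\omega$. Let $P_e$ be the projection onto the half-space $\{u\mid\ip eu\le0\}$. On any bounded set, $P_e$ agrees with $P_\calC$ for an admissible $\calC$. Indeed, extend $e$ to an orthonormal basis adapted to the blocks, and intersect the half-space with a large cube in this basis.

A \emph{test signal} is a pair $(z,g)$ of $C^1$ functions such that
\[
z=Fu-Hg,\qquad\text{where }u:=P_ez .
\]
Its output is $y:=Gu$ and its \emph{work} is $W:=\oint\ip{\dot g}{y}$. If $z\in C^1$ and $\zeta:=z-FP_ez$ is smooth, then $g:=-H^+\zeta$ completes $z$ to a test signal, and Parseval's identity gives
\begin{equation}\label{eq:work}
W=\oint\ip{\zeta}{Lu},
\end{equation}
where $Lu$ is understood as a distribution.

Let $\Pi$ be the orthogonal projector onto $(G(\infty)e)^\perp$. Since $z-u$ is parallel to $e$,
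\begin{equation}\label{eq:Piy}
\Pi Gu=\Pi G(\infty)z+\Pi(G-G(\infty))u .
\end{equation}
Thus $\Pi y$ belongs to $C^1$ and depends continuously on $z\in C^1$. We call a test signal \emph{simple} if $\Pi y$ is a $C^1$ embedding of $\R/T\Z$. In that case $\Pi y$, and hence $y$, satisfies~\eqref{eq:bilip}.

\begin{proposition}\label{prop:sign}
The work does not take both signs along any $C^1$-continuous path of simple test signals. If the loop is linear, the work of a simple test signal is non-zero.
\end{proposition}

\begin{proof}
If the loop is linear and $W=0$, Lemma~\ref{lem:cost} gives a cost with $g=\nabla\Phi\circ y$. The periodic responses of the states to $(u,g)$ then form a non-constant periodic solution of~\eqref{eq:loop}, which is impossible.

For the general case, suppose that $W$ takes both signs along a path $(z_\lambda,g_\lambda)$, $\lambda\in[0,1]$, with inputs $u_\lambda$ and outputs $y_\lambda$. By Assumption~\ref{ass}(a) and the implicit function theorem, small continuous periodic inputs $(\epsilon u,\epsilon g)$ have a small periodic state response, and the response map from $C^0$ to $C^1$ is continuously differentiable. Write the resulting outputs as $\epsilon y$ and $\epsilon z$, where
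\[
y=Gu+\delta^y_\epsilon(u),\qquad z=Fu-Hg+\delta^z_\epsilon(u,g).
\]
As $\epsilon\to0$, the maps $\delta^y_\epsilon,\delta^z_\epsilon:C^0\to C^0$ and their Lipschitz constants tend to zero on bounded sets. By the chain rule, $\frac{d}{dt}\delta^z_\epsilon\to0$ uniformly if $\dot g$ is bounded too, and $\frac{d}{dt}\delta^y_\epsilon\to0$ uniformly if $\dot u$ is bounded too.

Since $F$ acts by convolution with an integrable kernel, a Fej\'er mean $\Sigma$ of high order satisfies $\|F(I-\Sigma)\|_{C^0\to C^0}\le\frac14$. As $\Sigma$ maps into a finite-dimensional space of trigonometric polynomials,
\[
g(u):=g_\lambda+H^+F\Sigma(u-u_\lambda)
\]
is a continuous affine map from $C^0$ to $C^1$. With this choice,
\[
z(u)=z_\lambda+F(I-\Sigma)(u-u_\lambda)+\delta^z_\epsilon(u,g(u)).
\]
For small $\epsilon$, $u\mapsto P_ez(u)$ is a $\frac12$-contraction of the unit ball around $u_\lambda$ in $C^0$. Its fixed point $u$ is continuous in $\lambda$ and tends to $u_\lambda$ as $\epsilon\to0$. This limit and the following ones are uniform in $\lambda$.

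We get $g\to g_\lambda$ and then $z\to z_\lambda$ in $C^1$. Hence $\dot u$ stays bounded and, by~\eqref{eq:Piy}, the Lipschitz constant of $\Pi y-\Pi y_\lambda$ tends to zero. By compactness of the path, $y$ satisfies~\eqref{eq:bilip} for all $\lambda$ once $\epsilon$ is small. Moreover, $\oint\ip{\dot g}{y}$ is continuous in $\lambda$ and tends to $W(z_\lambda,g_\lambda)$, so it vanishes at some $\lambda$. Since $\epsilon u=P_e(\epsilon z)$, applying Lemma~\ref{lem:cost} to $(\epsilon y,\epsilon g)$ again yields a non-constant periodic solution of~\eqref{eq:loop}.
\end{proof}

For a complex vector $v$ write $[v](t):=\re(ve^{i\omega t})$. This curve is an embedded ellipse if and only if $\re v$ and $\im v$ are linearly independent. We then call $v$ \emph{non-degenerate}. The other vectors are the complex multiples of real vectors, and they cannot fill a complex plane.

Call $v\in\C^n$ \emph{good} if $e^Tv=0$ and $\Pi G(i\omega)v$ is non-degenerate. The hyperplane $e^Tv=0$ is mapped by $\Pi G(i\omega)$ onto a space of dimension at least $n-2\ge2$, so good vectors exist. Since degeneracy is a real polynomial condition, they are dense in this hyperplane.

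For good $v$, the pair $E_v:=([v],-H^+M[v])$ is a simple test signal. By Proposition~\ref{prop:sign}, there is a sign $\sigma=\sigma(\omega,e,v)\in\{\pm1\}$ such that $\sigma W\ge0$ on the path component of $E_v$ within the simple test signals.

\begin{lemma}\label{lem:family}
Let $v$ be good, and consider a family of test signals on which $\frac{d}{dt}\Pi y$ is uniformly bounded. If $c\in\C$ has sufficiently large modulus, then $\sigma W\big((z,g)+E_{cv}\big)\ge0$ for all members $(z,g)$ of the family.
\end{lemma}

\begin{proof}
For $\lambda\in[0,1]$ we have $P_e(\lambda z+[cv])=\lambda P_ez+[cv]$, so $\lambda(z,g)+E_{cv}$ is a test signal. Up to an additive constant, its curve $\Pi y/|c|$ is within $O(1/|c|)$ in $C^1$ of a time shift of the ellipse $[\Pi G(i\omega)v]$. It is therefore simple. Finally, $E_{cv}$ is joined to $E_v$ by moving $c$ within $\C\setminus\{0\}$.
\end{proof}

\subsection{Structure of the Loop}

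\begin{lemma}\label{lem:kernel}
We have $sG(s)=H(-s)^TL(s)$.
\end{lemma}

\begin{proof}
The pairs $(0,[\gamma])$ with $\gamma\in\ker H(i\omega)$ are test signals with $y=0$. Adding one of them to $E_{cv}$ changes the work by $\frac12\re\big((i\omega\gamma)^*G(i\omega)cv\big)$. By Lemma~\ref{lem:family}, this real-linear function of $\gamma$ is bounded on one side, so $\gamma^*G(i\omega)v=0$. As $e$ varies, the good vectors span $\C^n$. Hence $G^*(I-H^+H)=0$ at $i\omega$. This gives the claim at $s=i\omega$ for all regular $\omega$, and thus identically.
\end{proof}

\begin{lemma}\label{lem:nonlocal}
We have $L=\diag(\ell_j)$ with scalar $\ell_j$ that have no poles on $i\R$. If $e$ lies in block $j$ and $\mu$ is the kernel of $\ell_j$ in~\eqref{eq:decomp}, then
\begin{equation}\label{eq:periodized}
\sigma(\omega,e,v)\sum_{l\in\Z}\mu(\tau+lT)\ge0\qquad\forall\tau\notin T\Z .
\end{equation}
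\end{lemma}

\begin{proof}
Let $\beta,\varphi\ge0$ be smooth with $\beta\varphi=0$. For $\lambda\ge0$, complete $z=(\lambda\beta-\varphi)e$ to a test signal as in~\eqref{eq:work}. Its output does not depend on $\lambda$. After adding $E_{cv}$ we have $u=[cv]-\varphi e$ and $\zeta=\lambda\beta e+Mu$. Lemma~\ref{lem:family} with $\lambda\to\infty$ gives
\begin{equation}\label{eq:pmp}
\sigma\oint\beta\,e^TL\big([cv]-\varphi e\big)\ge0
\end{equation}
for all $c$ of large modulus.

First take $\varphi=0$ and $\beta=1+\cos\omega t$. Varying the phase of $c$ shows that $e^TL(i\omega)v=0$. By density, this holds whenever $e^Tv=0$. So every unit vector in a block is a left eigenvector of $L(i\omega)$, for all regular $\omega$. This implies $L=\diag(\ell_j)$.

Now write $\ell_j=Q-\rho$ with $Q$ a polynomial and $\rho$ strictly proper. As $\rho$ has no pole in $i\omega\Z$, it acts by periodic convolution with a kernel $\mu_T$ that is bounded and continuous on $(0,T)$. Indeed, $\mu_T(\tau)=Ce^{A\tau}(I-e^{AT})^{-1}B$ for a minimal realization $(A,B,C)$ of $\rho$. All derivatives of $\varphi$ vanish where $\beta>0$, so~\eqref{eq:pmp} reduces to $\sigma\oint\beta\,(\mu_T*\varphi)\ge0$. Concentrating $\beta$ and $\varphi$ at distinct points yields $\sigma\mu_T\ge0$.

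It follows that $|\rho(i\omega)|\le\int_0^T|\mu_T|=|\rho(0)|$. Regular $\omega$ are dense, so $\rho$ has no pole on $i\R$. Comparing Fourier coefficients now identifies $\mu_T$ with the sum in~\eqref{eq:periodized}.
\end{proof}

These signals cannot detect the polynomial part $Q$. For that we use signals that enter and leave saturation rapidly.

\begin{lemma}\label{lem:local}
If $e$ lies in block $j$, the polynomial part of $\ell_j$ has the form $-as^2+bs+Q(0)$ with $\sigma(\omega,e,v)\,a\ge0$.
\end{lemma}

\begin{proof}
Suppose that $Q$ has degree $d\ge2$ and leading coefficient $Q_d$. Let $\psi$ be smooth and $T$-periodic, and put $\psi_\nu(t):=\psi(\nu t)$ for an integer $\nu\ge2$. On continuous $T/\nu$-periodic functions, the map $u\mapsto F(u-\oint u)$ has norm $O(1/\nu)$. Indeed, it applies the stable proper system $sF(s)$ to a periodic primitive of $u-\oint u$. For large $\nu$, the contraction principle therefore gives a $T/\nu$-periodic solution of
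\[
u=P_ez,\qquad z=\psi_\nu e+F\big(u-\textstyle\oint u\big),
\]
and $u=\min(\psi_\nu,0)e+O(1/\nu)$ uniformly.

Since $F(0)=I$, the function $\zeta=z-Fu=\psi_\nu e-\oint u$ is smooth, and we obtain a test signal. By~\eqref{eq:Piy} and $\Pi G(\infty)e=0$, the derivative of $\Pi y$ is bounded uniformly in $\nu$. By~\eqref{eq:work} and $L(0)=0$,
\[
W=\oint\big(\ell_j(-s)\psi_\nu\big)\,e^Tu=(-\nu)^dQ_d\big(\mathcal J(\psi)+O(1/\nu)\big),
\]
where $\mathcal J(\psi):=\oint\min(\psi,0)\psi^{(d)}$. This test signal has no Fourier component at $\pm\omega$, so its work adds to that of $E_{cv}$. Lemma~\ref{lem:family} with $\nu\to\infty$ gives
\[
\sigma(-1)^dQ_d\,\mathcal J(\psi)\ge0\quad\text{for all }\psi .
\]
If $d\ge3$, choose $\psi\ge0$ on $[T/2,T]$ and $\psi(t)=t(t-T/2)(1\pm\epsilon t^{d-2})$ on $[0,T/2]$, with $\epsilon>0$ small. Then $\psi^{(d)}=\pm\epsilon\,d!$ wherever $\psi<0$, so $\mathcal J$ takes both signs, which is impossible. If $d=2$, a non-constant $\psi<0$ has $\mathcal J(\psi)=-\oint\dot\psi^2<0$. Hence $\sigma Q_2\le0$.
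\end{proof}

\begin{proposition}\label{prop:WH}
Conditions (C1) and (C2) hold. The functions $p_j,k_j$ have no zeros or poles in the closed right half-plane, both are proper, and at least one is strictly proper.
\end{proposition}

\begin{proof}
Fix $e$ in block $j$. Choose regular $\omega\to0$ and good vectors along which $\sigma$ is constant. In the limit, \eqref{eq:periodized} gives $\sigma\mu\ge0$. Together with Lemma~\ref{lem:local} and $\ell_j(0)=0$, this shows that $\sigma\ell_j$ is a L\'evy symbol.

Put $q(s):=\ell_j(s)/s$, so that $q(0)=1/K_j>0$. Let $G_j$ be the $j$-th block column of $G$ and $H_j$ the $j$-th block row of $H$. By Lemma~\ref{lem:kernel},
\[
G_j(s)=q(s)H_j(-s)^T .
\]
If $q$ were constant, both sides would be proper and free of poles, hence equal to $G_j(0)\ne0$. This contradicts Assumption~\ref{ass}(b). So~\eqref{eq:pos} gives
\begin{equation}\label{eq:phase}
\sigma\im q(i\omega)<0\qquad\forall\omega>0 .
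\end{equation}
In particular, $q$ has neither zeros nor poles on $i\R$. We can thus write $q(s)=p(s)/k(-s)$, where all zeros and poles of $p,k$ lie in the open left half-plane, $p(0)=1$ and $k(0)=K_j$. The matrix
\[
Z(s):=G_j(s)/p(s)=H_j(-s)^T/k(-s)
\]
has no pole in either closed half-plane. It is therefore a non-zero polynomial, of degree $d\ge0$, say.

Let $r_p,r_k$ be the relative degrees of $p,k$. Properness of $G$ and $H$ gives $r_p\ge d$ and $r_k\ge d$, and one inequality is strict by Assumption~\ref{ass}(b). As $\omega$ goes from $0$ to $\infty$, the continuous argument of $q(i\omega)$ goes from $0$ to $-(r_p+r_k)\pi/2<0$. By~\eqref{eq:phase}, it stays in $(-\pi,0)$ if $\sigma=1$ and in $(0,\pi)$ if $\sigma=-1$. Hence $\sigma=1$ and
\[
2d+1\le r_p+r_k\le2 .
\]
So $d=0$ and $Z\equiv G_j(0)$. All claims follow with $p_j=p$ and $k_j=k$.
\end{proof}

This proves Theorem~\ref{thm:nec}(i).

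\subsection{The Frequency Inequality}

To prove Theorem~\ref{thm:nec}(ii), let the loop be linear. By Proposition~\ref{prop:WH}, every $\omega>0$ is regular. Its proof shows that the data $a\ge0$ and $\mu\ge0$ of $\ell_j$ do not both vanish. Lemmas~\ref{lem:nonlocal} and~\ref{lem:local} therefore force $\sigma(\omega,e,v)=1$ in all cases. By~\eqref{eq:work} and Proposition~\ref{prop:sign}, good vectors satisfy
\[
\tfrac12v^*S(\omega)v=W(E_v)>0 .
\]

More generally, $v^*S(\omega)v\ne0$ whenever $G(i\omega)v$ is non-degenerate. Otherwise, Lemma~\ref{lem:cost} would turn $z=u=[v]$ and $g=-H^+M[v]$ into a periodic solution inside a large cube. Hence all zeros of $v\mapsto v^*S(\omega)v$ lie in the set
\[
\{v\mid\diag(p_j(i\omega))v\in\C\cdot\R^n\},
\]
which has real dimension $n+1$. The zero set of an indefinite Hermitian form contains a hypersurface, of dimension $2n-1>n+1$. Thus $S(\omega)\succeq0$.

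Now let $F$, and hence $S$, be block diagonal, and suppose that $S(\omega)$ is singular. Some null vector $v$ lies in a single block $j$. By the previous paragraph, we may take $v$ real with $\|v\|=1$. Put
\[
\gamma:=\frac{v^TM(i\omega)v}{k_j(i\omega)p_j(i\omega)} .
\]
Then $0=v^TS(\omega)v=\omega|p_j(i\omega)|^2\im\gamma$, so $\gamma$ is real. Let $\calC$ be the segment from $-v$ to $v$, and let $\Phi(y):=-\frac\gamma2\|(G_0^TG_0)^{-1}G_0^Ty\|^2$. For $u=v\cos\omega t$ we find $Hg=-vv^TMu$, and thus
\[
\eta=-Mu-Hg=-(I-vv^T)Mu .
\]
This is orthogonal to $v$, so $P_\calC(z)=u$. We have found a non-constant periodic solution, which is a contradiction. This completes the proof of Theorem~\ref{thm:nec}.

\subsection{Proof of Theorem~\ref{thm:plant}}

Necessity follows from Proposition~\ref{prop:WH} and Lemma~\ref{lem:concave}. For the converse, note that $\tilde p_j$ is non-increasing on $(0,\infty)$ and has integral $p_j(0)=1$. Hence $\tilde p_j(0)>0$. The filter $F$ in~\eqref{eq:design} is stable and strictly proper, and (C1) holds with $k_j=K$. Further,
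\[
\ell_j(s)=\frac{sp_j(s)}K=\frac1K\int_0^\infty(1-e^{-s\tau})\big(-\tilde p_j'(\tau)\big)d\tau
\]
is a L\'evy symbol, and $S(\omega)=\diag(K|\ell_j(i\omega)|^2/\tilde p_j(0))\succ0$ by~\eqref{eq:pos}. Theorem~\ref{thm:suff} applies.

\section{Proof of Theorem~\ref{thm:metric}}\label{sec:metric}

Put $g:=\nabla\Phi(u)$ and $r:=g+\eta/K$, so that $\dot z=-\Gamma r$. Define $\beta\in(0,\frac\pi2)$ by $\sin\beta=\frac{\kappa-1}{\kappa+1}$. Then $\cot\beta=\frac{2\sqrt\kappa}{\kappa-1}$. Kantorovich's inequality~\cite[Sec.~7.4]{HJ} implies $\ip{r}{\Gamma r}\ge\cos\beta\,\|r\|\|\Gamma r\|$. In other words, the angle between $-r$ and $\dot z$ is at most $\beta$.

\subsection{Convergence Below the Threshold}

Let $\theta:=2\alpha\delta<1$ and $\|w\|_\Gamma^2:=\ip{w}{\Gamma w}$. By Lemma~\ref{lem:traj}(ii),
\[
\tfrac{d}{dt}\tfrac12\|\eta\|^2=\ip{\eta}{\dot z}\le\|\eta\|_\Gamma\big(\|g\|_\Gamma-\tfrac1K\|\eta\|_\Gamma\big)
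\]
as long as $2\alpha\|\eta\|<1$. This is negative if $\|\eta\|>K\sqrt\kappa B$. Hence the compact set $\{d_\calC\le\delta\}$ is invariant, and solutions starting in it are complete and Lipschitz.

Put $c:=K\Lambda\cot\beta$ and
\[
V:=(1+c)\Phi(u)+\tfrac K2\|r\|^2 .
\]
Since $\ip{g}{\dot u}=\ip{r}{\dot u}$ and $K\dot r=K\dot g+\dot z-\dot u$, we have
\[
\dot V=c\ip{r}{\dot u}+K\ip{r}{\dot g}+\ip{r}{\dot z}
\]
almost everywhere, with $\|\dot g\|\le\Lambda\|\dot u\|$.

Suppose that $\dot u\ne0$, and let $\psi$ be the angle between $\dot u$ and $\dot z$. By Lemma~\ref{lem:traj}(iii), $\psi<\frac\pi2$ and $(1-\theta)\|\dot u\|\le\|\dot z\|\cos\psi$. The angle between $-r$ and $\dot u$ is at most $\beta+\psi<\pi$, so
\[
\frac{\dot V}{\|r\|}\le K\Lambda\|\dot u\|\big(1-\cot\beta\cos(\beta+\psi)\big)-\|\dot z\|\cos\beta .
\]
The identity
\begin{multline*}
\sin^2\beta-\sin\beta\cos\psi+\cos\beta\cos\psi\cos(\beta+\psi)\\
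=\tfrac12(\sin\beta-\cos\psi)^2+\tfrac12\cos^2(\beta+\psi)
\end{multline*}
shows that $\cos\psi\,(1-\cot\beta\cos(\beta+\psi))\le\sin\beta$. Therefore
\[
\dot V\le-\Big(\cos\beta-\frac{K\Lambda\sin\beta}{1-\theta}\Big)\|r\|\|\dot z\| ,
\]
and this also holds where $\dot u=0$. The bracket is positive by~\eqref{eq:threshold}. Since $V$ is bounded and $\Gamma$ is uniformly positive definite, $r\in L^2$. Being Lipschitz, $r$ tends to zero. At every limit point of $z$ we thus have $-\nabla\Phi(u)=\eta/K\in N_u\calC$. For convex $\calC$ we can take $\alpha=0$ and $\delta$ arbitrarily large. This proves (i).

\subsection{A Periodic Solution Above the Threshold}

Identify $\R^4$ with $\C^2$. Choose $\Lambda'<\Lambda$ with $K\Lambda'>\cot\beta$. For small $\epsilon>0$ put
\[
u_0:=(1,0),\quad\nu:=(\epsilon,-\Lambda'+i\epsilon),\quad z_0:=u_0+K\nu ,
\]
and $\gamma:=\epsilon+K\epsilon^2/(1+K\epsilon)$. Define
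\begin{align*}
\calC&:=\{u\mid\|u\|\le2,\ |\nu^*u|\le\epsilon\},\\
\Phi(u)&:=\Lambda'\re(\bar u_1u_2)-\tfrac\gamma2|u_1|^2 .
\end{align*}
The gradient $(\Lambda'u_2-\gamma u_1,\Lambda'u_1)$ is complex linear, with Lipschitz constant at most $\Lambda'+\gamma\le\Lambda$. The normal cone of $\calC$ at $e^{it}u_0$ is the ray through $e^{it}\nu$. Along $z=e^{it}z_0$ we therefore have $u=e^{it}u_0$ and $r=e^{it}r_0$, where
\[
r_0=\Big(-\frac{K\epsilon^2}{1+K\epsilon},\ i\epsilon\Big),\qquad r_0^*(-iz_0)=K\Lambda'\epsilon>0 .
\]
The angle $\beta'$ between $r_0$ and $-iz_0$ satisfies $\cot\beta'\to K\Lambda'$ as $\epsilon\to0$. Hence $\beta'<\beta$ for small $\epsilon$.

Since $r_0^*(-iz_0)$ is real, there is an orthonormal basis of $\C^2$ in which $r_0$ and $-iz_0$ are positive multiples of $(1,0)$ and $(\cos\beta',\sin\beta')$. In this basis let
\[
\Gamma:=\frac{\|z_0\|}{\|r_0\|}\begin{pmatrix}\cos\beta'&\sin\beta'\\ \sin\beta'&(1+\sin^2\beta')/\cos\beta'\end{pmatrix}.
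\]
Its eigenvalues are proportional to $1\pm\sin\beta'$. It thus defines a symmetric positive definite matrix on $\R^4$ with condition number less than $\kappa$. As $\Gamma r_0=-iz_0$, the curve $z=e^{it}z_0$ solves~\eqref{eq:metric}. Finally, $-\nabla\Phi(u_0)=(\gamma,-\Lambda')$ is not a real multiple of $\nu$, so $u(t)$ is never critical. This proves (ii).

\section{Conclusions}\label{sec:concl}

Under Assumption~\ref{ass} and with at least four inputs, we have characterized the linear anti-windup loops that converge for all costs with locally Lipschitz gradient and all compact convex input sets. Timescale separation can be dispensed with in this sense only if each actuator has scalar dynamics with a concave step response. For strictly proper linear plants this is also sufficient. The obstruction persists for smooth nonlinear controllers with full-rank steady-state gain. For variable-metric flows on compact convex sets, we have found the sharp bound on the anti-windup time constant.

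The necessary conditions remain open for $n\le3$. So do the semidefinite case of (C3) when $F$ couples different actuators, and the case of equality in the threshold of Theorem~\ref{thm:metric}. We have not shown that the periodic solutions constructed here can be made attractive. It would also be useful to know how the class of universal loops grows when only convex costs are allowed, and what can be said about saddle-point flows for output constraints.

\end{document}
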